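\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Rabs}{|R|^{\mathrm{max}}}
\newcommand{\ddyn}{d_{\mathrm{dyn}}}
\newcommand{\dpol}{d_{\mathrm{pol}}}
\newcommand{\spn}{\operatorname{sp}}

\title{A Short Proof of the Performance Bound for Inverse Reinforcement Learning under Transition Dynamics Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Viano, Huang, Kamalaruban, Weller and Cevher, which bounds the return that an inverse reinforcement learning (IRL) agent loses when its expert acts under different transition dynamics. We prove it from the definition of the return in two lines of inequalities, without Bellman equations, error recursions or a coupling. The only estimate is that lowering the entries of a transition matrix lowers the expectation of a nonnegative reward. The same two lines give a bound stronger than the original one, and a two-state example attains this bound for every discount factor and every level of mismatch.
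\end{abstract}

\section{Introduction}\label{sec:intro}

Inverse Reinforcement Learning (IRL) learns a task from an expert's behavior instead of a hand-written reward~\cite{ng,abbeel}. In the Maximum Causal Entropy (MCE) framework~\cite{ziebart}, the learner chooses a policy that reproduces the expert's state visitation frequencies. If the expert moves under different dynamics, these frequencies may be a poor target: the learner then reproduces accidents that it could have avoided.

Viano et al.~\cite[Theorem~1]{viano} showed that the resulting loss is at most $\gamma\Rabs d/(1-\gamma)^2$. Here $\gamma$ is the discount factor, $\Rabs$ bounds the reward, and $d$ is the $\ell_1$-distance between the two dynamics. Their proof reduces the claim to a perturbation bound for optimal values, which they import from~\cite{zhang}. That bound is a form of the simulation lemma~\cite{kearns}, and it carries all of the quantitative work.

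The usual proofs of the simulation lemma track how a difference between two environments propagates. We instead add two nonnegative quantities: the reward \emph{missed} in one environment and the reward \emph{collected} in the other. Each can only decrease if we keep just the transition probability that the environments have in common. After this replacement the two quantities are computed with the same matrix, and the reward cancels from their sum.

Our contributions are the following:
\begin{enumerate}
\itemsep0em
\item We give a short, self-contained proof of~\cite[Theorem~1]{viano}, under the same hypotheses and with a stronger conclusion (Section~\ref{sec:upper}).
\item We show that an MCE IRL learner can attain the stronger bound exactly (Section~\ref{sec:tight}).
\item We recover the companion bounds of~\cite{viano} for soft-optimal experts and for the robust learner (Section~\ref{sec:ext}).
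\end{enumerate}
The perturbation inequality that we prove along the way is known~\cite{lobel}; our contribution there is the derivation. Section~\ref{sec:related} compares it with earlier proofs and credits its ingredients.

\section{Problem Setup}\label{sec:setup}

This section recalls the setting of~\cite{viano}. Distributions are row vectors, functions of the state are column vectors, and $\one$ is the all-ones column. Inequalities and minima of vectors and matrices are entrywise.

\subsection{Environment and Reward}

An environment is a Markov decision process (MDP) $M=\{\mathcal S,\mathcal A,T,\gamma,P_0,R\}$. It has finite state and action spaces, dynamics $T(s'|s,a)$, a discount factor $\gamma\in(0,1)$, an initial distribution $P_0$, and a true reward $R:\mathcal S\to\mathbb R$, denoted $R_{\boldsymbol{\theta^*}}$ in~\cite{viano}. The MDPs that we compare differ only in their dynamics, and we measure the difference by
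\[
\ddyn(T,T'):=\max_{s,a}\|T(\cdot|s,a)-T'(\cdot|s,a)\|_1 .
\]
Let $R^{\mathrm{min}}$ and $R^{\mathrm{max}}$ be the extreme values of $R$. We put $\Rabs:=\max_s|R(s)|$ and $\Delta:=R^{\mathrm{max}}-R^{\mathrm{min}}\le2\Rabs$.

\subsection{Policy and Performance}

A policy $\pi$ acting in $M$ has the transition matrix $P^\pi_M(s,s'):=\sum_a\pi(a|s)T(s'|s,a)$. Its state occupancy measure and its return are
\[
\rho^\pi_M:=(1-\gamma)\sum_{t\ge0}\gamma^tP_0(P^\pi_M)^t,
\qquad
V^\pi_M:=\sum_{t\ge0}\gamma^tP_0(P^\pi_M)^tR=\frac{\rho^\pi_MR}{1-\gamma}.
\]
Thus equal occupancy measures give equal returns, even in different environments. A policy is \emph{optimal} in $M$ if it maximizes $V^\pi_M$.

\subsection{Learner and Expert}

The learner's MDP $L$ and the expert's MDP $E$ have dynamics $T^L,T^E$ and optimal policies $\pi^*_L,\pi^*_E$. We write $d:=\ddyn(T^L,T^E)\in[0,2]$. Given a target $\rho$, the MCE IRL learner solves
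\begin{equation}\label{eq:mce}
\max_\pi\ \mathbb E\Big[-\sum_{t\ge0}\gamma^t\log\pi(a_t|s_t)\Bigm|\pi,L\Big]
\quad\text{subject to}\quad\rho^\pi_L=\rho .
\end{equation}
Let $\pi_1$ be a solution for $\rho=\rho^{\pi^*_L}_L$ (no mismatch), and let $\pi_2$ be a solution for $\rho=\rho^{\pi^*_E}_E$ (mismatch). As in~\cite[Theorem~1]{viano}, these solutions are assumed to exist. We use only the fact that they satisfy the constraint.

\section{Performance Gap under Transition Dynamics Mismatch}\label{sec:main}

This section contains the whole proof of the main theorem, followed by an example showing that it cannot be improved. The calculation for the example is in Appendix~\ref{app:tight}.

\subsection{Upper Bound on the Performance Gap}\label{sec:upper}

We begin with an auxiliary lemma. For $\epsilon\in[0,1]$, define
\[
g(\epsilon):=\frac1{1-\gamma}-\frac1{1-\gamma(1-\epsilon)}
=\frac{\gamma\epsilon}{(1-\gamma)(1-\gamma+\gamma\epsilon)}
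\le\frac{\gamma\epsilon}{(1-\gamma)^2}.
\]

\begin{lemma}\label{lem:main}
If corresponding rows of $P:=P^\pi_M$ and $P':=P^{\pi'}_{M'}$ are within $\ell_1$-distance $2\epsilon$, where $\epsilon\in[0,1]$, then $V^\pi_M-V^{\pi'}_{M'}\le\Delta\,g(\epsilon)$.
\end{lemma}

\begin{proof}
Let $Q:=\min(P,P')\ge0$. Since $2\min(x,y)=x+y-|x-y|$, we have $Q\one\ge(1-\epsilon)\one$. The vectors $u:=R^{\mathrm{max}}\one-R$ and $w:=R-R^{\mathrm{min}}\one$ are nonnegative and add up to $\Delta\one$. Inequalities between nonnegative matrices can be multiplied, so for every $t\ge0$,
\begin{equation}\label{eq:key}
\Delta\one-\big(P^tR-(P')^tR\big)~=~P^tu+(P')^tw~\ge~Q^t(u+w)~\ge~\Delta(1-\epsilon)^t\one .
\end{equation}
Multiply on the left by $\gamma^tP_0$ and sum over $t$.
\end{proof}

We can now bound the gap between $\pi_1$ and $\pi_2$. The rightmost bound below is that of~\cite[Theorem~1]{viano}.

\begin{theorem}\label{thm:main}
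The policies $\pi_1$ and $\pi_2$ satisfy
\[
0~\le~V^{\pi_1}_L-V^{\pi_2}_L~\le~\Delta\,g(d/2)~\le~\frac{\gamma\,\Rabs}{(1-\gamma)^2}\,\ddyn(T^L,T^E).
\]
\end{theorem}

\begin{proof}
Occupancy matching gives the equalities, and optimality gives the inequalities, in
\begin{equation}\label{eq:chain}
V^{\pi_1}_L~=~V^{\pi^*_L}_L~\ge~V^{\pi_2}_L~=~V^{\pi^*_E}_E~\ge~V^{\pi_1}_E .
\end{equation}
Each row of $P^{\pi_1}_L-P^{\pi_1}_E$ is an average of vectors $T^L(\cdot|s,a)-T^E(\cdot|s,a)$, so its $\ell_1$-norm is at most $d$. By Lemma~\ref{lem:main}, the two ends of~\eqref{eq:chain} differ by at most $\Delta\,g(d/2)$. The last inequality of the theorem follows from $\Delta\le2\Rabs$ and the bound on $g$.
\end{proof}

The proof applies unchanged when the reward is linear in a general feature map and the learner matches feature expectations, because the equalities in~\eqref{eq:chain} still hold.

\subsection{Tightness of the Bound}\label{sec:tight}

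We take the two-state chain of Lobel and Parr~\cite{lobel} and add an action that lets the learner reproduce the expert's occupancy measure. The MDP $M^{(\epsilon)}$ has an initial state $s_0$ with reward $1$ and an absorbing state $s_1$ with reward $-1$. At $s_0$, action $a_1$ moves to $s_1$ with probability $\epsilon$ and otherwise stays, while action $a_2$ always moves to $s_1$. Let $L:=M^{(0)}$ and $E:=M^{(\epsilon)}$, so that $d=2\epsilon$.

\begin{theorem}\label{thm:tight}
For every $\gamma\in(0,1)$ and $\epsilon\in[0,1]$, the policies $\pi_1$ and $\pi_2$ exist in this example, and $V^{\pi_1}_L-V^{\pi_2}_L=\Delta\,g(d/2)$.
\end{theorem}

The ratio of this gap to the linear bound in Theorem~\ref{thm:main} is $(1-\gamma)/(1-\gamma+\gamma\epsilon)$, which tends to $1$ as $\epsilon\to0$. Hence the coefficient $\gamma/(1-\gamma)^2$ is the best possible for each $\gamma$. The example in~\cite[Theorem~4]{viano} reaches a fraction $1-\gamma$ of the linear bound.

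\section{Extension to Soft-Optimal Experts and Robust Learners}\label{sec:ext}

This section treats two variants of Theorem~\ref{thm:main} that also appear in~\cite{viano}. Section~\ref{sec:main} does not depend on them. The proofs are in Appendix~\ref{app:ext}.

\subsection{Soft-Optimal Experts}

The \emph{soft-optimal} policy of an MDP maximizes the return plus the discounted causal entropy. We use its standard characterization~\cite{ziebart,geist}: it is $\pi(a|s)=e^{q(s,a)-v(s)}$, where
\begin{equation}\label{eq:soft}
q(s,a)=R(s)+\gamma\sum_{s'}T(s'|s,a)v(s'),\qquad v(s)=\log\sum_ae^{q(s,a)} .
\end{equation}
Such an expert need not maximize the return, so we replace~\eqref{eq:chain} by a bound on $\dpol(\pi,\pi'):=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

\begin{lemma}\label{lem:soft}
The soft-optimal policies $\pi$ of $L$ and $\pi'$ of $E$ satisfy $\dpol(\pi,\pi')\le\eta:=\frac{\gamma\Delta d}{2(1-\gamma)^2}$.
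\end{lemma}

This lemma combines the usual contraction argument with the well-known Lipschitz continuity of the softmax map. Together with Lemma~\ref{lem:main}, it gives the following result.

\begin{theorem}\label{thm:soft}
If $\pi_1$ and $\pi_2$ are defined using the soft-optimal policies in place of $\pi^*_L$ and $\pi^*_E$, then
\[
\big|V^{\pi_1}_L-V^{\pi_2}_L\big|~\le~\frac{\gamma\,\Rabs}{(1-\gamma)^2}\,\min\{2,\,d+\eta\}.
\]
\end{theorem}

The bounds in~\cite{viano} use the constant $\kappa\ge0$ given by $\kappa^2=\gamma\max\{R^{\mathrm{max}}+\log|\mathcal A|,\,-\log|\mathcal A|-R^{\mathrm{min}}\}$. A maximum is at least an average, so $\kappa^2\ge\gamma\Delta/2$. Therefore
\[
\eta\le\frac{\kappa^2d}{(1-\gamma)^2}
\qquad\text{and}\qquad
\min\{2,\eta\}\le\sqrt{2\eta}\le\frac{\kappa\sqrt{2d}}{1-\gamma}.
\]
Since $\dpol\le2$, Lemma~\ref{lem:soft} implies~\cite[Lemma~1]{viano}. Likewise, Theorem~\ref{thm:soft} implies their soft-expert bound $\frac{\gamma\Rabs}{(1-\gamma)^2}d+\frac{2\kappa\Rabs}{(1-\gamma)^3}\sqrt d$.

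\subsection{Robust MCE IRL}

The robust learner of~\cite{viano} matches the expert with a mixture of a player policy $\pi^{\mathrm{pl}}$ and an opponent policy $\pi^{\mathrm{op}}$, and then deploys the player alone. Here the experts are again optimal.

\begin{corollary}\label{cor:robust}
Let $\alpha\in[0,1]$, and suppose that $\alpha\pi^{\mathrm{pl}}+(1-\alpha)\pi^{\mathrm{op}}$ has occupancy measure $\rho^{\pi^*_E}_E$ in $L$. Then
\[
\big|V^{\pi_1}_L-V^{\pi^{\mathrm{pl}}}_L\big|
~\le~\Delta\big(g(d/2)+g(1-\alpha)\big)
~\le~\frac{\gamma\,\Rabs}{(1-\gamma)^2}\big(d+2(1-\alpha)\big).
\]
\end{corollary}

The matching hypothesis is the one used to prove~\cite[Theorem~3]{viano}. The corollary recovers that theorem, with the term in $1-\alpha$ smaller by a factor $\gamma$.

\section{Related Work}\label{sec:related}

That matching the expert's statistics also matches its return goes back to Abbeel and Ng~\cite{abbeel}. Viano et al.~\cite{viano} use this fact to identify the gap with a difference of optimal values, and the equalities in~\eqref{eq:chain} are their reduction. The inequalities in~\eqref{eq:chain} fix the sign of the gap and leave a one-sided estimate for a single policy. We know of three earlier ways to prove such an estimate.

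The first is the standard proof of the simulation lemma; see~\cite[Appendix~A]{lobel}, or~\cite[Lemma~12]{dann} for a recent telescoped version. It subtracts two Bellman equations, inserts a cross term, bounds the size of the value function, applies H\"older's inequality, and solves the resulting recursion. A dual version performs the subtraction on occupancy measures, as done for policy perturbations in~\cite{achiam}. These proofs are already short, but they give only the linear bound. Line~\eqref{eq:key} replaces their steps by one comparison of nonnegative terms and gives the exact constant.

The second is due to Lobel and Parr~\cite{lobel}, who also credit~\cite{jiang} for similar machinery. Up to rescaling, Lemma~\ref{lem:main} is their Theorem~1 in the case of equal rewards, and the use of overlap instead of distance is central to their proof. They form the minimum of the two state distributions at each time, derive a recursion for its mass by exchanging minima with sums and products, and split the value difference into three inner products. We take a single minimum, of the transition matrices, so neither the recursion for the distributions nor the splitting is needed.

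The third is coupling, used for example in~\cite{schulman}. One constructs a joint process whose two coordinates agree for $t$ steps with probability at least $(1-\epsilon)^t$, checks its marginals, and conditions on agreement. Related bounds for the laws of whole trajectories appear in~\cite{abate,bian}. The matrix $Q^t$ records the paths on which a stepwise maximal coupling has not yet separated. So~\eqref{eq:key} rests on the same mechanism, but needs no joint process.

The two ingredients of~\eqref{eq:key} are themselves classical. Thiede, Van Koten and Weare~\cite{thiede} compare two chains through a common substochastic lower bound in order to perturb invariant distributions. Adding the expectation of a function under one law to that of its complement under another is the device behind Le Cam's two-point testing bound; see~\cite[Chapter~2]{tsybakov}. We have not found them combined in this way in a proof of the simulation lemma or of the IRL bound.

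\section{Conclusions}\label{sec:conclusions}

The performance bound for MCE IRL under dynamics mismatch follows from the two lines~\eqref{eq:key} and~\eqref{eq:chain}. They use only occupancy matching, optimality of the experts, and nonnegativity of transition probabilities. They also give the exact worst-case gap $\Delta\,g(d/2)$, which equals the original bound to first order in $d$ when $R^{\mathrm{min}}=-R^{\mathrm{max}}$.

\appendix

\section{Further Details of Section~\ref{sec:main}}\label{app:tight}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
A policy $\pi$ in $M^{(\epsilon)}$ stays at $s_0$ with probability $p=(1-\epsilon)\pi(a_1|s_0)$ at each step. Its occupancy measure and return are therefore
\[
\rho(s_0)=1-\rho(s_1)=\frac{1-\gamma}{1-\gamma p},
\qquad
V=\frac2{1-\gamma p}-\frac1{1-\gamma}.
\]
Both $\rho(s_0)$ and $V$ are strictly increasing in $p$. Hence the optimal policies have $p=1$ in $L$ and $p=1-\epsilon$ in $E$. The constraint in~\eqref{eq:mce} is then equivalent to $\pi_1(a_1|s_0)=1$ and to $\pi_2(a_1|s_0)=1-\epsilon$, respectively. In both cases, acting uniformly at $s_1$ maximizes the entropy, so the solutions exist. Finally, $\Delta=2$ and
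\[
V^{\pi_1}_L-V^{\pi_2}_L=\frac2{1-\gamma}-\frac2{1-\gamma(1-\epsilon)}=\Delta\,g(\epsilon).\qedhere
\]
\end{proof}

\section{Further Details of Section~\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Lemma~\ref{lem:soft}}

\begin{proof}
Let $(q,v)$ and $(q',v')$ solve~\eqref{eq:soft} in $L$ and $E$, and write $\spn f:=\max f-\min f$. Every value of $v-\log|\mathcal A|$ lies between $\min q$ and $\max q$. Thus $\spn v\le\spn q\le\Delta+\gamma\spn v$, which gives $\spn v\le\Delta/(1-\gamma)$.

Regard $T^L$ and $T^E$ as matrices with rows indexed by $(s,a)$, and let $c$ be the midpoint of the range of $v$. Then
\[
q-q'=\gamma(T^L-T^E)(v-c\one)+\gamma T^E(v-v').
\]
The log-sum-exp function is monotone and commutes with adding constants, so $\|v-v'\|_\infty\le\|q-q'\|_\infty$. Consequently,
\[
\|q-q'\|_\infty\le\frac{\gamma d\Delta}{2(1-\gamma)}+\gamma\|q-q'\|_\infty,
\qquad\text{that is,}\qquad\|q-q'\|_\infty\le\eta .
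\]

Now fix $s$ and put $h:=q(s,\cdot)-q'(s,\cdot)$. The distributions $p_\lambda(a)\propto e^{q'(s,a)+\lambda h(a)}$ run from $p_0=\pi'(\cdot|s)$ to $p_1=\pi(\cdot|s)$. They satisfy $\partial_\lambda p_\lambda(a)=p_\lambda(a)\big(h(a)-\mathbb E_{p_\lambda}h\big)$, and so
\[
\|\partial_\lambda p_\lambda\|_1=\mathbb E_{p_\lambda}\big|h-\mathbb E_{p_\lambda}h\big|\le\sqrt{\operatorname{Var}_{p_\lambda}h}\le\|h\|_\infty\le\eta .
\]
Integrating over $\lambda\in[0,1]$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}

\begin{proof}
Let $\pi$ and $\pi'$ be as in Lemma~\ref{lem:soft}. Occupancy matching gives $V^{\pi_1}_L=V^\pi_L$ and $V^{\pi_2}_L=V^{\pi'}_E$. The rows of $P^\pi_L-P^\pi_E$ have $\ell_1$-norm at most $d$, and those of $P^\pi_E-P^{\pi'}_E$ have $\ell_1$-norm at most $\dpol(\pi,\pi')\le\eta$. Hence corresponding rows of $P^\pi_L$ and $P^{\pi'}_E$ are within $2\epsilon:=\min\{2,d+\eta\}$. Apply Lemma~\ref{lem:main} in both directions, and use $\Delta\,g(\epsilon)\le2\epsilon\gamma\Rabs/(1-\gamma)^2$.
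\end{proof}

\subsection{Proof of Corollary~\ref{cor:robust}}

\begin{proof}
Let $\mu:=\alpha\pi^{\mathrm{pl}}+(1-\alpha)\pi^{\mathrm{op}}$. It satisfies the same constraint as $\pi_2$, so the proof of Theorem~\ref{thm:main} gives $|V^{\pi_1}_L-V^\mu_L|\le\Delta\,g(d/2)$. The rows of
\[
P^\mu_L-P^{\pi^{\mathrm{pl}}}_L=(1-\alpha)\big(P^{\pi^{\mathrm{op}}}_L-P^{\pi^{\mathrm{pl}}}_L\big)
\]
have $\ell_1$-norm at most $2(1-\alpha)$. Lemma~\ref{lem:main}, applied in both directions, gives $|V^\mu_L-V^{\pi^{\mathrm{pl}}}_L|\le\Delta\,g(1-\alpha)$. Adding the two estimates proves the first inequality. The second follows from $\Delta\le2\Rabs$ and the bound on $g$.
\end{proof}

\end{document}
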